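# Consistent Conjectures in Random Access Networks: Odd Cycles and the Price of Correct Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In conjecture-based random access, a node limits its transmission probability because it believes that transmitting more would make its own channel busier. A conjectural equilibrium confirms the value of this belief, but not its slope. This paper asks in which interference networks the slopes can also be correct at an interior equilibrium, and what throughput is then possible. Under symmetric interference, no slope is correct at a linearly stable equilibrium. All slopes can be correct at a Pareto-optimal point if and only if every strongly connected component of the network is a directed cycle of odd length. We then consider networks in which each node interferes with at least $d$ others, and require linear stability under learning gains whose ratios are bounded by a constant. The largest geometric-mean throughput compatible with correct slopes is shown to be $\exp(-\Theta(\sqrt d))$. If interference is determined by a distance threshold in the plane, it is $\exp(-d^{3/4+o(1)})$.

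## I. Introduction

Autonomous devices that share a collision channel need a reason to hold back, since a device that takes the actions of its competitors as fixed will always transmit. One such reason is reciprocity: aggression may provoke a response that hurts the aggressor.

Su and van der Schaar [1] turned this idea into a distributed protocol, using the conjectural equilibrium (CE) as formulated by Wellman and Hu [2]. Each node believes that its probability of finding the channel free falls linearly with its own transmission probability. They showed that essentially the whole throughput region of a single cell consists of stable CE, and they extended the protocol to ad-hoc networks. The slopes of the beliefs are design parameters, and the treatment of misbehaving nodes was left for future work.

This paper examines whether the reciprocity in which the nodes believe can be real. Any node can test its slope by changing its transmission probability slightly and waiting for the others to settle. If the test fails, the node gains by adopting another slope. We call a CE *consistent* if every node's slope passes the test. Consistency then becomes a property of the interference graph, and we obtain three results about it.

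First, we determine when consistency is compatible with efficiency. Under symmetric interference, the true slope at a stable CE is never negative. A consistent, Pareto-optimal interior CE exists exactly when the strongly connected components of the network are directed cycles of odd length.

Second, we determine the cost of consistency when every node interferes with at least $d$ others. If the nodes learn at comparable speeds, the geometric-mean throughput of a stable consistent CE is at most $\exp(-c\sqrt d)$. Networks built from projective planes attain this order. Without the consistency requirement, the same networks give every node a throughput of order $1/d$.

Third, we show that the planar distance-threshold model of [1] has a different exponent. Under the same assumptions, the throughput is at most $\exp(-cd^{3/4})$, and some planar networks attain $\exp(-Cd^{3/4}\log^{1/4}d)$.

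Section II gives the model, reviews related work, and expresses consistency as a matrix condition. Section III treats general interference graphs, and Section IV treats planar networks. Section V concludes.

## II. System Description and Consistent Conjectures

### A. System Model

We use the ad-hoc model of [1]. There are $K$ nodes, each a transmitter–receiver pair. Let $I_k$ be the set of other nodes that interfere with node $k$, and let $d_k$ be the number of nodes with which $k$ interferes. The interference matrix $A$ has $A_{ki}=1$ if $i\in I_k$ and $A_{ki}=0$ otherwise. If node $k$ transmits with probability $p_k$, its throughput is
$$u_k=p_ks_k,\qquad s_k=\prod_{i\in I_k}(1-p_i).$$
We measure performance by the geometric mean $U=(\prod_ku_k)^{1/K}$. The network is *planar* if there are points $Tx_k,Rx_k\in\mathbb R^2$ such that, for $i\ne k$, we have $i\in I_k$ exactly when $|Tx_i-Rx_k|<1$. This refers to the placement of the nodes, not to planarity of the graph.

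Node $k$ believes that $s_k$ is an affine function of $p_k$ with slope $-a_k<0$. We consider only interior points $\mathbf p\in(0,1)^K$. Such a point is a CE when
$$a_kp_k=s_k\quad\text{for all }k.\tag{1}$$
Thus each interior point is a CE for exactly one vector of slopes. Both learning algorithms of [1] have the form
$$p_k\leftarrow\big[p_k+\theta_k(s_k/a_k-p_k)\big]_0^1,\tag{2}$$
where the brackets denote clipping and $\theta_k>0$ is a *gain*. Best response has $\theta_k=1/2$, and gradient play with stepsizes $\gamma_k$ has $\theta_k=\gamma_ka_k$.

Define
$$x_k=\frac{p_k}{1-p_k},\qquad X=\operatorname{diag}(x_k),\qquad M=AX,\qquad D=\operatorname{diag}(\theta_k).$$
Then $\partial\log s_k/\partial\log p_i=-M_{ki}$. In logarithmic coordinates, the Jacobian of (2) at a CE is $I-D(I+M)$.

**Definition 1.** A CE is *stable* for the gains $D$ if this Jacobian has spectral radius less than one. It is *$\kappa$-stable* if it is stable for some gains with $\max_k\theta_k\le\kappa\min_k\theta_k$.

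Stability implies that all eigenvalues of $D(I+M)$ have positive real part. Conversely, that property gives stability for all sufficiently small multiples of $D$.

### B. Existing Solutions

The requirement that conjectured and actual responses agree comes from oligopoly theory [3], [4]. We use Perry's version [4], in which the response is the joint equilibrium adjustment of all rivals. Possajennikov [5] showed that, in symmetric aggregative games with an infinite population, only consistent conjectures can be evolutionarily stable. Recent work studies consistent conjectures in quadratic games [6] and the conjectures induced by experimentation [7].

In communication networks, Su and van der Schaar [8] obtained Pareto-optimal CE in a wider class of games, again with slopes set by the protocol. Park and van der Schaar [9] obtained linearly consistent conjectures in a contention game by adding a manager who intervenes on the channel. Here there is no manager, and the response must come from the other learning nodes. To our knowledge, the dependence of consistency and its throughput on the interference graph has not been studied.

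### C. Consistent Conjectural Equilibrium

Let $M_{-k}$ be $M$ without row and column $k$. If $I+M_{-k}$ is invertible, equations (1) for the other nodes determine their probabilities locally as functions of $p_k$. This defines the total derivative $ds_k/dp_k$.

**Definition 2.** The belief of node $k$ is *consistent* if $I+M_{-k}$ is invertible and $ds_k/dp_k=-a_k$. A CE is consistent if all beliefs are.

**Lemma 1.** A CE is consistent if and only if $G=(I+M)^{-1}$ exists and all its diagonal entries equal $1/2$.

*Proof:* Differentiating (1) for the other nodes and using the Schur complement formula gives
$$\frac{d\log s_k}{d\log p_k}=M_{k,-k}(I+M_{-k})^{-1}M_{-k,k}=1-\frac{\det(I+M)}{\det(I+M_{-k})}.\tag{3}$$
By (1), the believed value of the left side is $-1$. Consistency therefore means $\det(I+M)=2\det(I+M_{-k})\ne0$, and Cramer's rule completes the proof. ∎

**Remark 1.** Since $u_k=a_kp_k^2$ at a CE, we have $\partial\log u_k/\partial\log a_k=1-2G_{kk}$. At a stable CE that is not consistent, some node gains from a small change of its slope. The upper bounds below therefore also apply when the nodes choose their slopes selfishly.

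## III. Consistent Beliefs in General Networks

### A. Symmetric Interference

**Theorem 2.** Suppose that $A=A^T$. At a CE that is stable for some gains, $ds_k/dp_k\ge0$ for every $k$. In particular, no belief is consistent.

*Proof:* Put $\hat M=X^{1/2}AX^{1/2}$. The matrix $D(I+M)$ is similar to the symmetric matrix $D^{1/2}(I+\hat M)D^{1/2}$, so $I+\hat M$ is positive definite. The quantity (3) equals $\hat M_{k,-k}(I+\hat M_{-k})^{-1}\hat M_{-k,k}$, which is nonnegative. ∎

**Remark 2.** This is an instance of the Le Chatelier principle, and it covers the single cell. The victims of an aggressive node back off, which rewards it. To punish the node, the disturbance must return through an odd number of interference relations.

### B. The Pareto Boundary

For complex $\mu\neq-1$, we have
$$\operatorname{Re}\frac1{1+\mu}-\frac12=\frac{1-|\mu|^2}{2|1+\mu|^2}.\tag{4}$$

**Theorem 3.** A network has a consistent, Pareto-optimal interior CE if and only if each of its strongly connected components is a directed cycle of odd length at least three. In such a network, every consistent CE is Pareto-optimal and stable under best response.

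*Proof:* The matrix $M$ is block triangular, with one diagonal block $M_C$ for each component $C$. The corresponding block of $G$ is $(I+M_C)^{-1}$. If $C$ is a directed cycle, then
$$G_{kk}=\Big(1-(-1)^{|C|}\prod_{i\in C}x_i\Big)^{-1},\qquad k\in C.\tag{5}$$

Let $\mathbf p$ be consistent and Pareto-optimal. No component is a single node, since that would give $G_{kk}=1$. Let $\rho$ and $v>0$ be the Perron root and vector of $M_C$. Moving $(\log p_k)_{k\in C}$ in the direction $-v$ changes $(\log u_k)_{k\in C}$ at rate $(\rho-1)v$ and harms no other node. Hence $\rho\le1$.

By Lemma 1, the sum of (4) over the eigenvalues of $M_C$ is zero. All $|C|$ eigenvalues must therefore have modulus one. By the Perron–Frobenius theorem, $C$ has period $|C|$, so it is a directed cycle. Its length is odd by (5).

Conversely, suppose that all components are odd cycles. By (5), consistency means $\prod_{i\in C}x_i=1$ for every $C$, which holds for example when all $p_k=1/2$. The eigenvalues of $M$ are then roots of unity of odd order, so $(I-M)/2$ has spectral radius less than one.

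It remains to prove Pareto optimality. Let $\mathbf p'$ give every node at least its throughput at $\mathbf p$, and put $\xi_k=\log(p_k'/p_k)$. Suppose inductively that $\mathbf p'=\mathbf p$ on all components upstream of $C$. Number $C$ along the cycle. Strict concavity of $\log(1-e^y)$ gives
$$\xi_{k+1}\ge-\log\frac{1-p_k'}{1-p_k}\ge x_k\xi_k,$$
where the last inequality is strict unless $\xi_k=0$. Going once around the cycle forces $\xi=0$ on $C$. Thus $\mathbf p'=\mathbf p$. ∎

**Remark 3.** On a single odd cycle with all $a_k=1$, the response is $s_k=1-p_k$ for every $p_k$. The beliefs are then correct for deviations of any size.

### C. Throughput of Stable Consistent Equilibria

Beyond the Pareto boundary, other networks admit consistent beliefs, but only under heavy contention. Let $\mu_j$ and $\sigma_j$ be the eigenvalues and singular values of $M$.

**Lemma 4.** At a consistent $\kappa$-stable CE,
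$$\sum_j\log(1+\sigma_j)\ge\frac{K}{64\kappa^2}.\tag{6}$$
If $\kappa=1$, then also $\sum_j\min\{1,|\mu_j|\}\ge K/2$.

*Proof:* If $\kappa=1$, then $\operatorname{Re}\mu_j>-1$. This implies $\operatorname{Re}(1+\mu_j)^{-1}\ge1-\min\{1,|\mu_j|\}$. Summing and using $\operatorname{tr}G=K/2$ proves the last claim.

For (6), we follow Landau's method of bounding a logarithmic derivative next to a zero-free region. Rescale $D$ so that $1\le\theta_k\le\kappa$. The eigenvalues $\lambda_j$ of $D(I+M)$ still have positive real part. Define
$$f(\zeta)=\prod_j\frac{\zeta+\lambda_j}{\zeta+\theta_j}=\det\big(I+(\zeta I+D)^{-1}DM\big).$$
Lemma 1 gives $f'(0)/f(0)=\operatorname{tr}(GD^{-1})-\operatorname{tr}D^{-1}\le-K/(2\kappa)$.

Put $w_0=1-1/(2\kappa)$ and $g(w)=f(\zeta)$, where $\zeta=\kappa(w_0/w-1)$. Then $g(0)=1$ and $g'(w_0)/g(w_0)\ge K/2$. For $|w|\le1$, we have $|\zeta+\theta_k|\ge\theta_k-\frac12\ge\theta_k/2$. Hence $g$ is analytic on the closed unit disc, and there
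$$\log|g|\le\sum_j\log(1+2\sigma_j)\le\mathcal N:=2\sum_j\log(1+\sigma_j).$$

A zero of $g$ in the open disc has the form $w_j=\kappa w_0/(\kappa-\lambda_j)$. It satisfies $\operatorname{Re}(w_0-w_j)^{-1}=\operatorname{Re}(1-\kappa/\lambda_j)/w_0\le2$. The logarithmic derivative of its Blaschke factor at $w_0$ is
$$\frac1{w_0-w_j}+\frac{\bar w_j}{1-\bar w_jw_0}=\frac{1-|w_j|^2}{(w_0-w_j)(1-\bar w_jw_0)}.$$
The real part is at most $16\kappa^2(1-|w_j|)$. To see this, use the left side when $1-|w_j|\ge1/(4\kappa)$ and the right side otherwise.

Let $g_0$ be $g$ divided by these Blaschke factors. The function $h=\mathcal N-\log|g_0|$ is harmonic and nonnegative, with $h(0)=\mathcal N-\sum\log(1/|w_j|)$. Harnack's inequality gives $|\nabla h(w_0)|\le2h(0)/(1-w_0)^2=8\kappa^2h(0)$. Adding the contributions yields $K/2\le16\kappa^2\mathcal N$. ∎

**Theorem 5.** Consider networks with $d_k\ge d\ge1$ for all $k$.

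1. Every consistent $\kappa$-stable CE has $U\le\exp(-\sqrt d/(64\kappa^2))$. For $\kappa=1$, it has $U\le(1+d^{-1/2})^{-d/2}$.
2. Some such network has a consistent $1$-stable CE with $u_k\ge\exp(-(1+o(1))\sqrt d)$ for all $k$, as $d\to\infty$.

*Proof:* 1) We start from
$$\sum_kd_k\log(1+x_k)=-\sum_k\log s_k\le-K\log U.\tag{7}$$
The $k$th diagonal entry of $(M^TM)^{1/2}$ is at most $\|Me_k\|=\sqrt{d_k}\,x_k$. For $t\ge d^{-1/2}$, the inequalities of Hadamard and Bernoulli give
$$\sum_j\log(1+t\sigma_j)\le\sum_k\log(1+t\sqrt{d_k}\,x_k)\le t\sum_k\sqrt{d_k}\log(1+x_k)\le-\frac{tK}{\sqrt d}\log U.$$
Taking $t=1$ and using (6) proves the first bound. For $\kappa=1$, Weyl's inequality [10], concavity and Lemma 4 give
$$\sum_j\log(1+t\sigma_j)\ge\sum_j\log(1+t|\mu_j|)\ge\tfrac K2\log(1+t).$$
Taking $t=d^{-1/2}$ proves the second bound.

2) Let $q$ be the least prime with $q\ge d$, so that $q=(1+o(1))d$. Put $K=q^2+q+1$. By Singer's theorem [11], there is a set $\mathcal D\subset\mathbb Z_K$ of size $q+1$ in which every nonzero residue occurs exactly once as a difference. Translate it so that $0\notin\mathcal D$, and let $I_k=k+\mathcal D$.

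The circulant matrix $A$ has the eigenvalue $q+1$ and $K-1$ eigenvalues of modulus $\sqrt q$. None equals $-\sqrt q$, because they lie in the $K$th cyclotomic field, in which $q$ is unramified.

Give all nodes the same odds $x$. The common diagonal entry $\operatorname{tr}G/K$ is continuous on $[0,q^{-1/2}]$. By (4), it is above $1/2$ at $x=1/(q+1)$ and below $1/2$ at $x=q^{-1/2}$. Some intermediate $x$ is therefore consistent. At this $x$, all eigenvalues of $I+M$ have positive real part, and $u_k\ge(q+2)^{-1}\exp(-(q+1)/\sqrt q)$. ∎

**Remark 4.** For equal gains, the two exponents differ asymptotically by a factor of two. The construction has equal slopes, so it is stable under gradient play with a small common stepsize. For large $d$, it is not stable under undamped best response.

## IV. Consistent Beliefs in Planar Networks

In the plane, many transmitters must reach nearly the same receivers. This lowers the typical singular value of $A$ from $d^{1/2}$ to about $d^{1/4}$, the exponent familiar from the discrepancy of halfplanes [12].

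**Theorem 6.** Consider planar networks with $d_k\ge d\ge2$ for all $k$.

1. Every consistent $\kappa$-stable CE has $U\le\exp(-c_\kappa d^{3/4})$, where $c_\kappa>0$ depends only on $\kappa$.
2. Some such network, with $O(d)$ nodes and every receiver within range of its own transmitter, has a consistent CE with
$$u_k\ge\exp(-Cd^{3/4}\log^{1/4}d)\quad\text{for all }k.$$
Here $C$ is absolute. This CE is stable for all sufficiently small multiples of any given gains.

### A. The Upper Bound

We use two known facts.

- Unit discs cut out $O(mn)$ distinct subsets of size at most $n$ from any $m$ points in general position [13].
- For a set system on $K$ points with this property, a family of sets of size at most $n$ whose pairwise symmetric differences exceed $\delta$, where $1\le\delta\le\min\{K,2n\}$, has $O(Kn/\delta^2)$ members. This is the shallow packing lemma [14].

General position can be arranged by a small rescaling and perturbation. Column $k$ of $A$ is the indicator of a disc, except possibly in entry $k$. Consequently, among any $m\ge2$ columns with $d_k<n$, two have squared distance at most $C_0\sqrt{Kn/m}$, where $C_0\ge1$ is absolute.

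*Proof of Theorem 6, part 1:* Let $\eta=1/(128\kappa^2)$. Since $\log(1+\sigma)\le\eta+\eta^{-1}\log(1+\sigma^2)$, inequality (6) gives
$$\log\det(I+M^TM)\ge\eta^2K.\tag{8}$$

Put $\epsilon=\eta^2/2$. For $l\ge0$, let
$$n_l=2^{l+1}d,\qquad\epsilon_l=2^{-l}\epsilon,\qquad\mathcal K_l=\{k:n_l/2\le d_k<n_l\}.$$
Let $A_S$ consist of the columns in a set $S\subseteq\mathcal K_l$ of size $m$. A Gram determinant is a product of squared distances to successive spans. Repeatedly removing one column of a closest pair, and bounding the last squared norm by $\sqrt{Kn_l}$, gives
$$\det(A_S^TA_S)\le\prod_{j=1}^mC_0\sqrt{Kn_l/j}\le e^{\epsilon_lK/2}\big(C_0\sqrt{n_l/\epsilon_l}\big)^m.$$
The second step uses $(\epsilon_lK)^m/m!\le e^{\epsilon_lK}$.

Put $b^2=C_0\sqrt{2/\epsilon}$. For $k\in\mathcal K_l$, we have $C_0\sqrt{n_l/\epsilon_l}\le b^2d_k/\sqrt d$. Fischer's inequality and expansion in principal minors now yield
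$$\det(I+M^TM)\le\prod_l\sum_{S\subseteq\mathcal K_l}\det(A_S^TA_S)\prod_{k\in S}x_k^2\le e^{\epsilon K}\prod_k\Big(1+\frac{b^2d_k}{\sqrt d}x_k^2\Big).$$
For $t\ge1$, we have $\log(1+t^2x^2)\le2t\log(1+x)$. Apply this with $t=b\sqrt{d_k}\,d^{-1/4}\le bd_kd^{-3/4}$. Together with (7) and (8), it gives $\epsilon\le-2bd^{-3/4}\log U$. ∎

### B. A Well-Conditioned Family of Arcs

For the construction, we need a geometric incidence pattern with almost all its singular values large. Chazelle [15] proved related spectral estimates for halfplanes. We also need rotational symmetry and control of each row and column.

For an odd prime $N$ and $r,t\in[0.5,0.51]$, define
$$\psi(r,t)=\arccos(rt),\qquad\nu(r,t)=2\lfloor N\psi(r,t)/2\pi\rfloor+1.$$
For large $N$, we have $0.41N<\nu<0.43N$. Given parameters $r_i$ and $t_k$, put $\nu_{ik}=\nu(r_i,t_k)$ and
$$W_\omega(i,k)=\sin(\pi\omega\nu_{ik}/N).$$
Let $\mathsf E$ and $\mathsf P$ refer to a uniform $\omega\in\{1,\dots,N-1\}$. Since $N$ is prime, every integer $\nu\not\equiv0\pmod N$ satisfies
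$$\mathsf E\sin^2(\pi\omega\nu/N)\ge\tfrac12,\qquad\mathsf P\{|\sin(\pi\omega\nu/N)|<h\}\le2h.\tag{9}$$

**Lemma 7.** For every $\varepsilon\in(0,1/2)$ there are $\eta\in(0,1)$ and $C$ with the following property. For all large $L$, there are a prime $N\in[L\log L,CL\log L]$ and parameters $r_1,\dots,r_L,t_1,\dots,t_L$, with no $N\psi(r_i,t_k)/2\pi$ an integer, such that:

(a) The rows $w_i$ of $W_\omega$ satisfy $\mathsf E\langle w_i,\mathbf 1\rangle^2\le2L$ and $\mathsf E\langle w_i,w_j\rangle^2\le L+\rho_{ij}$ for $i\ne j$, where $\rho_{ij}\ge0$ and $\sum_j\rho_{ij}\le\varepsilon L^2$. The same holds for the columns.

(b) The number $\ell_\omega$ of singular values of $W_\omega$ that are at least $\sqrt{\eta L}$ satisfies $\mathsf E\,\ell_\omega\ge(1-\varepsilon)L$.

*Proof:* It suffices to obtain (b) with $31\varepsilon$ in place of $\varepsilon$. Sample $n=\lceil(1+\varepsilon)L\rceil$ row parameters and $n$ column parameters independently and uniformly. The nonintegrality condition holds almost surely. We will delete $n-L$ rows and $n-L$ columns.

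*1) Correlations.* Call $(i,j,k,l)$, with $i\ne j$ and $k\ne l$, *resonant* if some nontrivial combination of $\nu_{ik},\nu_{il},\nu_{jk},\nu_{jl}$ with coefficients in $\{0,\pm1\}$ vanishes. The coefficients must then sum to zero, and the same combination of the values of $\psi$ is $O(1/N)$.

If a row or column of the $2\times2$ coefficient array has nonzero sum, this event has probability $O(1/N)$, since $\psi_r,\psi_t\le-1/2$. Otherwise the combination is a mixed difference. Its modulus is at least $|r_i-r_j||t_k-t_l|$, since $\psi_{rt}\le-1$. Resonance therefore has probability $O(\log N/N)$. For a small constant $\delta$ depending on $\varepsilon$, choose $N$ of order $\delta^{-1}L\log L$ so that this probability is at most $\delta/L$.

For a nonresonant quadruple, the product of the four entries of $W_\omega$ is a combination of terms $\cos(2\pi\omega m/N)$ with integers $0<|m|<N$. It also vanishes at $\omega=0$, so its $\mathsf E$-mean is zero. Similarly, $\mathsf E[W_\omega(i,k)W_\omega(i,l)]=0$ unless $\nu_{ik}=\nu_{il}$, in which case $(i,j,k,l)$ is resonant for every $j\neq i$.

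With probability at least $2/3$, there are at most $48\delta L^3$ resonant quadruples. If $48\delta\le\varepsilon^2$, we can then delete every row that occurs as $i$, and every column that occurs as $k$, in more than $\varepsilon L^2$ of them. This gives (a), with $\rho_{ij}$ the number of pairs $(k,l)$ resonant with $(i,j)$.

*2) A quadratic form estimate.* Return to the sample before deletion, and fix $\omega$. Write $f_i(t)=\sin(\pi\omega\nu(r_i,t)/N)$ and
$$\Gamma(t,t')=\mathbb E_r[f_i(t)f_i(t')],\qquad Q(t,t')=\sum_{i\ne j}f_i(t)f_i(t')f_j(t)f_j(t').$$
All norms below use uniform probability measures. By step 1, $\mathsf E\|\Gamma\|_2^2\le\delta/L$. Define $\|Q\|_\square=\sup_{|\phi|\le1}\iint Q(t,t')\phi(t)\phi(t')$. We claim that
$$\mathsf E\,\mathbb E_r\|Q\|_\square\le(10\sqrt\delta+o(1))L.\tag{10}$$

Put $\zeta_i=f_i(t)f_i(t')-\Gamma$. Hoeffding's decomposition reads
$$Q=n(n-1)\Gamma^2+2(n-1)\Gamma\sum_i\zeta_i+Q_0,\qquad Q_0=\sum_{i\ne j}\zeta_i\zeta_j.$$
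The first two terms have expected $L^1$ norms at most $n^2\|\Gamma\|_2^2$ and $2n^{3/2}\|\Gamma\|_2$. Their means over $\omega$ total at most $10\sqrt\delta L$.

Regard $Q_0$ as an integral operator. With independent variables $t_1,\dots,t_4$ and cyclic indices,
$$\|Q_0\|_\square^4\le\operatorname{tr}Q_0^4=\mathbb E_t\prod_{a=1}^4Q_0(t_a,t_{a+1}).$$
Expand the product and apply $\mathbb E_r$. Terms in which some row index occurs only once vanish. Terms with at most three distinct row indices contribute $O(n^3)$.

Each of the remaining $O(n^4)$ terms is a product of four bounded covariances $\mathbb E_r[\zeta_i(t_a,t_{a+1})\zeta_i(t_b,t_{b+1})]$ with $a\ne b$. Take one of them, and let $t$ be a variable of the first pair that is absent from the second. The covariance has the form $\mathbb E_r[f_i(t)g(r_i)]$, where $|g|\le2$ and $g$ does not depend on $t$. Its $L^2$ norm in $t$ is at most $2\|\Gamma\|_{\rm op}^{1/2}\le2\|\Gamma\|_2^{1/2}$. Thus $\mathsf E\,\mathbb E_r\operatorname{tr}Q_0^4=o(L^4)$, which proves (10).

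*3) Singular values.* For $k\le L$, let $\Pi$ project onto the orthogonal complement of the first $k-1$ columns. It is independent of $t_k$ and has trace at least $\varepsilon L$. The squared distance from column $k$ to the span of its predecessors is $\sum_{i,j}\Pi_{ij}f_i(t_k)f_j(t_k)$.

Taking $\phi$ to be the sign of the off-diagonal part and applying Cauchy–Schwarz gives
$$\mathbb E_{t_k}\Big|\sum_{i\ne j}\Pi_{ij}f_if_j\Big|\le\|\Pi\|_F\,\|Q\|_\square^{1/2}\le\sqrt{n\|Q\|_\square}.$$
We now take probabilities over both $\omega$ and the sample. For small $\delta$ and large $L$, (10) shows that the off-diagonal part has modulus at most $\varepsilon^5L/4$, except with probability $\varepsilon$. By (9), except with probability $8\varepsilon$, fewer than $\varepsilon L/2$ entries satisfy $|f_i(t_k)|<\varepsilon^2$. The diagonal part is then at least $\varepsilon^5L/2$.

Call column $k\le L$ *bad* for $\omega$ if its squared distance is below $\varepsilon^5L/4$. With probability at least $2/3$ over the sample, the $\mathsf E$-mean number of bad columns is at most $27\varepsilon L$. Fix a sample for which this and the event of step 1 both hold.

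The other $m$ of the first $L$ columns have Gram determinant at least $(\varepsilon^5L/4)^m$ and Gram trace at most $2Lm$. If $j$ of their Gram eigenvalues are below $\eta L$, the arithmetic–geometric mean inequality gives $(\varepsilon^5/8)^m\le(e\eta)^j$. Hence $j\le\varepsilon L$ for sufficiently small $\eta$. By interlacing, each deleted row or column lowers $\ell_\omega$ by at most one. This gives $\mathsf E\,\ell_\omega\ge(1-31\varepsilon)L$. ∎

### C. The Network

Take the parameters of Lemma 7. The network has two groups of $NL$ nodes, labelled $(i,m)$ in the first group and $(k,m)$ in the second, where $1\le i,k\le L$ and $m\in\mathbb Z_N$. The $N$ nodes of a group that share their first label form a *class*. Put $\varphi_m=2\pi m/N$ and $\chi=\pi/2+\pi/(2N)$. For a sufficiently small $h>0$, place the nodes in $\mathbb C$ as follows.

| Node | Transmitter | Receiver |
|---|---|---|
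| $(i,m)$, first group | $(1+h^2r_i)e^{\mathrm i(\varphi_m+\chi)}$ | $-hr_i^{-1}e^{\mathrm i\varphi_m}$ |
| $(k,m)$, second group | $(1-ht_k)e^{\mathrm i\varphi_m}$ | $h^2t_k^{-1}e^{\mathrm i(\varphi_m+\chi)}$ |

Define two $0$–$1$ matrices. Let $H$ have entry one at $((i,m),(k,m'))$ when $\cos(\varphi_m-\varphi_{m'})>r_it_k$. Let $T$ have entry one at $((i,m),(j,m'))$ when $m'-m\in\{0,\dots,(N-1)/2\}$. Write $J$ for an all-ones matrix.

For $R$ near one and $\varrho$ small, $|Re^{\mathrm i\varphi}-\varrho|=R-\varrho\cos\varphi+O(\varrho^2)$. Applying this to the four kinds of transmitter–receiver pair gives
$$B:=A+I=\begin{pmatrix}T&J-H\\H^T&J\end{pmatrix}.$$
It also shows that every receiver is within range of its own transmitter. Each node interferes with at least $NL/2-1$ others. Moreover,
$$B+B^T=\begin{pmatrix}J&J\\J&J\end{pmatrix}+\begin{pmatrix}J_L\otimes I_N&0\\0&J\end{pmatrix}\succeq0.\tag{11}$$

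Property (11) settles stability whenever all odds are below one. Indeed, $D(I+M)$ is similar to $(DX)^{1/2}(X^{-1}-I+B)(DX)^{1/2}$, whose symmetric part is positive definite.

The Fourier transform in $m$ splits $B$ into blocks $B_\omega$ of order $2L$. For $\omega\ne0$, with $b_\omega=\sin(\pi\omega/N)$,
$$B_\omega=\begin{pmatrix}\beta_\omega\mathbf 1\mathbf 1^T&-W_\omega/b_\omega\\W_\omega^T/b_\omega&0\end{pmatrix},\qquad\operatorname{Re}\beta_\omega=\tfrac12,\quad|\beta_\omega|\le1/b_\omega.\tag{12}$$

### D. Equilibrium Selection

It remains to make every belief exactly consistent with odds of order $L^{-1/2}$. We use a log-determinant potential of the kind used by Barthe [16] to put vectors in isotropic position.

*Proof of Theorem 6, part 2:* The constants $c_0,c_1,C_1,C_2$ below are absolute. We first fix a sufficiently small $\varepsilon\le1/20$, which determines $\eta$ in Lemma 7. We then fix a large $\Lambda$, and finally let $L\to\infty$.

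Assign weights $v=(y,z)\in[0,\Lambda]^{2L}$ to the classes, with $y_i$ in the first group and $z_k$ in the second. Their averages are $\bar y$ and $\bar z$, and the index $j$ ranges over all classes. Give class $j$ the odds $x_j=v_j/(\sqrt L+v_j)$. Let $V=\operatorname{diag}(v_j/\sqrt L)$, indexed by nodes or by classes as the context requires.

By (11), all principal minors of $B$ are nonnegative. Hence $\det(I+BV)\ge1$, and
$$F(v)=\frac1N\log\det(I+BV)$$
is convex in $\log v$. Put $\pi_j=v_j\,\partial F/\partial v_j$. The diagonal entries of $(I+BV)^{-1}$ in class $j$ equal $1-\pi_j$. Since $I+M=(I+BV)(I-X)$, consistency is equivalent to
$$\pi_j=(1+x_j)/2\quad\text{for all }j.\tag{13}$$

The diagonal blocks of $B$ have rank at most $N$. In a nonsingular principal submatrix, the numbers of nodes from the two groups therefore differ by at most $N$. Expanding $\det(I+BV)$ in principal minors shows that $\Delta=\sum_i\pi_i-\sum_k\pi_k$ satisfies $|\Delta|\le1$.

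*1) A fixed point.* For $\tau\in[-\varepsilon,\varepsilon]$, define
$$\alpha_i=\frac{1+x_i}2+\tau,\qquad\alpha_k=\frac{1+x_k}2-\tau,\qquad\Phi=\frac12\Big(\sum_ix_i-\sum_kx_k\Big)-\Delta.$$
Then
$$\sum_i(\alpha_i-\pi_i)-\sum_k(\alpha_k-\pi_k)=\Phi+2L\tau,\qquad\Phi=\tfrac12\sqrt L(\bar y-\bar z)+O(\Lambda^2).\tag{14}$$
By Brouwer's theorem, the map
$$v_j\mapsto[v_j+\alpha_j-\pi_j]_0^\Lambda,\qquad\tau\mapsto[\tau-\Phi]_{-\varepsilon}^{\varepsilon}$$
has a fixed point. There $v_j>0$, because $\pi_j=0$ when $v_j=0$. Also $\pi_j\le\alpha_j$, with equality unless $v_j=\Lambda$. Finally, $\Phi=0$ if $|\tau|<\varepsilon$, and $\tau\Phi\le0$ in all cases.

Suppose that no weight equals $\Lambda$. Then (14) gives $2L\tau=-\Phi=o(L)$. Thus $|\tau|<\varepsilon$, so $\Phi=\tau=0$ and (13) holds. The next three steps show that no weight can equal $\Lambda$.

Let $\hat B_\omega=V^{1/2}B_\omega V^{1/2}$ and $R_\omega=(I+\hat B_\omega)^{-1}$. By (11), both $R_\omega$ and $I-R_\omega=R_\omega\hat B_\omega$ have norm at most one. Moreover,
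$$1-\pi_j=\mathsf E(R_\omega)_{jj}+O(1/N).\tag{15}$$
By (12), for $\omega\neq0$ we have $\hat B_\omega=S_\omega+\beta_\omega gg^T$, where $S_\omega$ is real and skew-symmetric and $g=L^{-1/4}(\sqrt y,0)$.

*2) No weight is too small.* The vector $f=R_\omega g$ satisfies
$$\|f\|^2+\tfrac12|g^Tf|^2=\operatorname{Re}f^*g\le|g^Tf|,$$
so $\|f\|\le1$. For a class $i$ of the first group, it follows that
$$|1-(R_\omega)_{ii}|\le\|S_\omega e_i\|+|\beta_\omega|g_i\le\big(\sqrt{y_i\bar z}+o(1)\big)/b_\omega.$$
By (9), $b_\omega\ge1/10$ for at least $4/5$ of the frequencies. Thus $\pi_i\le\frac15+10\sqrt{y_i\bar z}+o(1)$. If $y_i<\Lambda$, then $\pi_i\ge0.45$, and so $y_i\bar z\ge c_0:=1/2500$. The same argument applies to the second group.

In particular, every weight is at least $c_0/\Lambda$. The inequalities therefore also hold for weights equal to $\Lambda$:
$$y_i\bar z\ge c_0,\qquad z_k\bar y\ge c_0\qquad\text{for all }i,k.\tag{16}$$

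*3) No weight is far above the average of its group.* Let $z_k$ be the largest weight of the second group. Write $w_l$ for the columns of $W_\omega$, and put $\tilde w=w_k-L^{-1}\langle w_k,\mathbf 1\rangle\mathbf 1$. By (9) with $h=1/100$, Lemma 7(a) and Markov's inequality, $\|\tilde w\|^2\ge10^{-5}L$ for at least $9/10$ of the frequencies.

For these frequencies, define a vector $f$ supported on the first group by
$$f_i=\frac{\sqrt L\,b_\omega\tilde w_i}{\|\tilde w\|^2\sqrt{y_iz_k}}.$$
Since $g^Tf=0$, the vector $\hat B_\omega f$ is supported on the second group. Its $l$th entry is $\sqrt{z_l/z_k}\,\langle w_l,\tilde w\rangle/\|\tilde w\|^2$, which equals one for $l=k$. From $R_\omega e_k=R_\omega(e_k-\hat B_\omega f)+(I-R_\omega)f$, we obtain
$$|(R_\omega)_{kk}|^2\le\frac{2}{z_k\|\tilde w\|^4}\Big[\sum_{l\ne k}z_l\langle w_l,\tilde w\rangle^2+4L\sum_i\frac1{y_i}\Big].$$
Lemma 7(a) gives $\mathsf E\langle w_l,\tilde w\rangle^2\le6L+2\rho_{kl}$. By (16), the bracket therefore has mean at most $L^2[(6+4/c_0)\bar z+2\varepsilon z_k]$.

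Markov's inequality now shows that $|(R_\omega)_{kk}|^2\le C_2(\bar z/z_k+\varepsilon)$ for at least $4/5$ of the frequencies. By (15),
$$0.4\le1-\pi_k\le0.2+\sqrt{C_2(\bar z/z_k+\varepsilon)}+o(1).$$
The same argument applies with the groups exchanged and the sign of $f$ reversed. For $\varepsilon$ below an absolute constant, we conclude that
$$\max_iy_i\le C_1\bar y,\qquad\max_kz_k\le C_1\bar z.\tag{17}$$

*4) No weight equals $\Lambda$.* Suppose otherwise. We first show that $\bar y,\bar z\ge\Lambda/(2C_1)$.

- If $|\tau|<\varepsilon$, then $\Phi=0$, so $\bar y-\bar z=o(1)$. The claim follows from (17).
- If $\tau=\varepsilon$, then (14) forces some $y_i=\Lambda$, and $\Phi\le0$ gives $\bar z\ge\bar y-o(1)$. Again (17) applies.
- The case $\tau=-\varepsilon$ is symmetric.

Put
$$\tilde W_\omega=L^{-1/2}\operatorname{diag}(\sqrt y)\,W_\omega\operatorname{diag}(\sqrt z),\qquad F_0=\mathsf E\log\det(I+\tilde W_\omega\tilde W_\omega^T).$$
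Since $g^T(I+S_\omega)^{-1}g\ge0$ and $\operatorname{Re}\beta_\omega>0$,
$$|\det(I+\hat B_\omega)|\ge\det(I+S_\omega)\ge\det(I+\tilde W_\omega\tilde W_\omega^T).$$
The block $\omega=0$ contributes a determinant of modulus at least one, and $F_0\le L\log(1+\Lambda^2)$. Hence $F(v)\ge F_0-o(L)$. We now make three estimates.

First, choose $\omega$ and an eigenvalue of $\tilde W_\omega\tilde W_\omega^T$ uniformly at random. By (9), its mean is at least $\bar y\bar z/2\ge\Lambda^2/(8C_1^2)$. By Lemma 7(a), its second moment is at most $3\Lambda^4$. For $\Lambda\ge16C_1^2$, the Paley–Zygmund inequality gives
$$F_0\ge c_1L\log\Lambda,\qquad c_1=1/(768C_1^4).\tag{18}$$

Second, $\det(I+\tilde W_\omega\tilde W_\omega^T)$ is the sum of the squares of all minors of $\tilde W_\omega$. The squared minors of order $\ell_\omega$ of $W_\omega/\sqrt L$ sum to at least $\eta^L$. Each is multiplied by all but $2(L-\ell_\omega)$ of the weights. Lemma 7(b) therefore gives
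$$F_0\ge\sum_j\log v_j-2\varepsilon L\log\Lambda-L\log(1/\eta).\tag{19}$$

Third, at $v=\mathbf 1$, the columns of $I+\hat B_\omega$ have norm at most $3/b_\omega$, or at most $3N$ when $\omega=0$. Hadamard's inequality and $\prod_{\omega\ne0}b_\omega=N2^{1-N}$ give $F(\mathbf 1)\le4L$. For $\Lambda\ge1/c_0$, we have $|\log v_j|\le2\log\Lambda$. We also have $|\alpha_j-\frac12|\le2\varepsilon$ and $\pi_j\log v_j\le\alpha_j\log v_j$. By convexity,
$$F(v)\le F(\mathbf 1)+\sum_j\pi_j\log v_j\le4L+\tfrac12\sum_j\log v_j+8\varepsilon L\log\Lambda.\tag{20}$$

Combining (18)–(20) yields
$$c_1\log\Lambda\le10+\log(1/\eta)+18\varepsilon\log\Lambda.$$
This is false if $\varepsilon\le c_1/36$ and $\Lambda$ is large. Hence (13) holds.

*5) Throughput.* By (16), all odds are of order $L^{-1/2}$. They are below one, so the stability statement follows from Section IV-C. Every node has
$$-\log u\le O(\log L)+2NL\cdot\Lambda/\sqrt L=O(L^{3/2}\log L).$$
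For large $d$, take $L=\lceil3\sqrt{d/\log d}\,\rceil$. Then $NL/2-1\ge d$, the number of nodes is $O(d)$, and the last bound is $O(d^{3/4}\log^{1/4}d)$. Enlarging the constants covers the remaining values of $d$. ∎

**Remark 5.** The upper bounds in Theorems 5 and 6 cover best response with $\kappa=1$. They cover gradient play with a common stepsize with $\kappa=\max_ka_k/\min_ka_k$, and they weaken as this ratio grows. The constructions remove every first-order incentive to change a slope. We do not claim that they exclude profitable finite deviations.

## V. Conclusion

We have studied when the beliefs behind conjecture-based random access agree with the true response of the network. At an interior Pareto-optimal point, this is possible only if the components of the network are odd directed cycles. When every node interferes with at least $d$ others and stability is required under gains of bounded ratio, the best geometric-mean throughput is $\exp(-\Theta(\sqrt d))$ in general and $\exp(-d^{3/4+o(1)})$ in the plane. Under these assumptions, efficient operation of a dense network requires slopes that some node would prefer to change. The constant in the first exponent, the logarithmic factor in the second, and the case of widely separated learning speeds remain open.
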